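# Pair-copula circuits parametrize a Gaussian graphical model only when the graph is strongly chordal

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional independence; Strongly chordal graph; Pair-copula construction; Gaussian graphical model

## Abstract

An m-saturated vine with Gaussian pair copulas generates exactly the Gaussian copulas that are Markov to a strongly chordal graph. We ask whether other constructions achieve this for other graphs. A copula circuit is a sampler assembled from the conditional distribution functions, and their inverses, of separately and freely chosen copulas. Its wiring and number of latent variables are arbitrary. We prove that the Gaussian members of a circuit of bivariate copulas can form a dense subset of the Gaussian copula model of a graph if and only if the graph is strongly chordal. If larger copulas are allowed, an induced $k$-sun forces one of dimension at least $k$, and this bound is sharp. Density cannot be weakened to full dimension. After replicating the clique vertices of any split graph, we construct a pair-copula model with explicit density that is Markov for all choices of copulas and contains an open subset of the Gaussian model.

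## 1. Introduction

An undirected graph describes a pattern of conditional independence. For Gaussian copulas, the pattern is imposed by placing zeros in the inverse correlation matrix (Lauritzen, 1996). It is harder to retain the pattern while allowing asymmetry or tail dependence, because the margins must stay uniform and the model should remain easy to simulate.

Regular vines (Bedford and Cooke, 2002) solve this problem for some graphs. Zhu and Kurowicka (2022) proved that the graphs of the m-saturated vines, or m-vines, of Kurowicka and Cooke (2006) are exactly the strongly chordal ones. An m-vine has three useful properties:

1. It is sampled by composing conditional distribution functions, and their inverses, of freely chosen bivariate copulas.
2. It is Markov to the graph whichever copulas are chosen.
3. Gaussian choices give every Gaussian copula that is Markov to the graph.

Other graphs must first be enlarged, which Zhu and Kurowicka list among the drawbacks of their method.

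The known obstructions concern particular decompositions of a density. Hobæk Haff et al. (2016), Kovács and Szántai (2016) and Müller and Czado (2018) study when a graphical model is a truncated vine. Tran et al. (2024) identify m-vines with MAT-labeled graphs. Pair-copula Bayesian networks (Bauer and Czado, 2016) accommodate every chordal graph but may require integration. In the work closest to ours, Derumigny et al. (2025) determine the directed graphs for which the recursions of that model avoid integration. These results leave open whether a different construction, perhaps with latent variables and many more copulas than edges, has all three properties.

We show that it does not, within a class of samplers that we call copula circuits. For circuits of bivariate copulas, the second and third properties force strong chordality (Theorem 3.1). Copulas of any bounded dimension fail on some chordal graph (Theorem 3.2). The proof compares the ranks of singular limits in a circuit with those in the Gaussian model.

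We also examine what happens without the third property. If the graph is itself a sun or a cycle of length at least four, and each bivariate copula acts on independent inputs, then the second property forces an unwanted independence (Theorem 4.1). This stronger obstruction does not extend to all graphs containing a sun. Every sun is an induced subgraph of a graph that has a Markov pair-copula model whose Gaussian part has full dimension (Theorem 4.4).

Section 2 defines circuits, and Section 3 proves the lower bound. Section 4 contains the two further results, and Section 5 discusses limitations.

## 2. Background

### 2.1. Graphs

Let $\mathcal G$ have vertex set $\mathcal V$. A **hole** is an induced cycle of length at least four. For $k\ge3$, the **$k$-sun** consists of a clique $x_1,\dots,x_k$ and vertices $y_1,\dots,y_k$, where $y_i$ is adjacent only to $x_i$ and $x_{i+1}$ (indices modulo $k$). A graph is **strongly chordal** if and only if it has no hole and no induced sun (Farber, 1983).

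A distribution is **Markov** to $\mathcal G$ if every separation in $\mathcal G$ is a conditional independence. It is **faithful** if the converse also holds.

We write $\mathcal M(\mathcal G)$ for the set of positive definite correlation matrices whose inverse vanishes on the non-edges of $\mathcal G$. These describe the Gaussian copulas that are Markov to $\mathcal G$. The set $\mathcal M(\mathcal G)$ is a manifold with one dimension per edge, and its unfaithful members form a null set (Lněnička and Matúš, 2007).

### 2.2. Copula circuits

All copulas have positive densities. We fix versions of their conditional distribution functions $C_{i|D}$ that are increasing bijections of $(0,1)$.

**Definition 2.1** *(Gate).* A gate of dimension $s\ge2$ with copula $C$ takes inputs $w_1,\dots,w_s$ and computes
$$u_1=w_1,\qquad u_i=C^{-1}_{i|1,\dots,i-1}(w_i\mid u_1,\dots,u_{i-1}).$$
It returns all values $u_{i|D}=C_{i|D}(u_i\mid u_D)$ with $D\subseteq\{1,\dots,s\}\setminus\{i\}$.

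A gate of dimension two with inputs $(u,w)$ has only two new values, and we regard these as its results:
$$v=C_{2|1}^{-1}(w\mid u),\qquad u'=C_{1|2}(u\mid v).\tag{1}$$
The map $(u,w)\mapsto(u',v)$ is a bijection of the square that preserves the uniform distribution.

**Definition 2.2** *(Circuit).* A circuit consists of independent uniform **sources** $W_1,\dots,W_m$ and a sequence of $N$ gates. Its **variables** are the sources and the values returned by gates. Each gate is applied to earlier variables and has its own, freely chosen copula. One variable $X_i$ is designated as the **output** for each $i\in\mathcal V$.

A variable may be used any number of times, and $m$ may exceed $|\mathcal V|$. The **order** of a circuit is its largest gate dimension. A **pair circuit** has only gates of dimension two. A **member** of a circuit is the distribution of its outputs for one choice of copulas.

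### 2.3. Gaussian members

Give a gate the Gaussian copula with correlation matrix $\Sigma$. On the scale of normal scores it acts linearly:
$$u_{i|D}=\sum_{l=1}^s\lambda_{i|D,l}(\Sigma)\,w_l .$$
Here $\lambda_{i|D}(\Sigma)\in\mathbb R^s$ is a unit vector that depends analytically on $\Sigma$. If $\varepsilon$ is a diagonal matrix of signs, replacing $\Sigma$ by $\varepsilon\Sigma\varepsilon$ replaces its Cholesky factor $L$ by $\varepsilon L\varepsilon$. Therefore
$$\lambda_{i|D,l}(\varepsilon\Sigma\varepsilon)=\varepsilon_i\varepsilon_l\,\lambda_{i|D,l}(\Sigma).\tag{2}$$

When all gates are Gaussian, we identify each variable with its vector of coefficients in $\mathbb R^m$. Covariances are then inner products. The **Gaussian image** of the circuit is the set of resulting Gram matrices of the outputs.

**Definition 2.3** *(Sound; complete).* A circuit is sound for $\mathcal G$ if its Gaussian image is contained in $\mathcal M(\mathcal G)$. A sound circuit is complete if its Gaussian image is dense in $\mathcal M(\mathcal G)$.

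Thus soundness asks for uniform margins, a joint density and the Markov property, but only for Gaussian choices of the copulas.

### 2.4. Vines

The usual sampler of a simplified regular vine (Dißmann et al., 2013) is a pair circuit. When variable $j$ is generated, node $ij|D$ applies (1) to $(u_{i|D},u_{j|D\cup i})$ and returns $u_{j|D}$ and $u_{i|D\cup j}$. A node with the independence copula returns its inputs and needs no gate. Pair circuits therefore include simplified vines with independence copulas in arbitrary positions. They also include all margins of such vines, for example factor copulas (Krupskii and Joe, 2013).

An m-vine retains a set of nodes closed under taking descendants and assigns the independence copula to the others. By Zhu and Kurowicka (2022, Theorem 3.2), every connected strongly chordal graph has an m-vine whose maximal nodes have the maximal cliques as their constraint sets.

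## 3. Relationship between complete circuits and strongly chordal graphs

### 3.1. Strongly chordal graphs and pair circuits

**Theorem 3.1.** *A graph has a sound and complete pair circuit if and only if it is strongly chordal.*

**Proof.** *Necessity:* Apply Farber's characterization and Theorem 3.2 below with $r=2$.

*Sufficiency:* This direction is known, and we recall the argument. Components can be treated separately, so take an m-vine for a connected graph $\mathcal G$.

The partial correlations $\rho_e$ on the underlying regular vine parametrize all positive definite correlation matrices $R$, and $\det R=\prod_e(1-\rho_e^2)$ (Bedford and Cooke, 2002; Kurowicka and Cooke, 2006). Those on the retained nodes determine, and are determined by, the entries of $R$ on the edges of $\mathcal G$. Hence the others vanish exactly when $R$ maximizes the determinant subject to these entries. By Dempster (1972), this is equivalent to $R\in\mathcal M(\mathcal G)$. □

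**Theorem 3.2.** *Let $r\ge2$. Suppose that $\mathcal G$ has an induced $k$-sun with $k>r$, or a hole of length $k>r+1$. Then there is a matrix $R^*$ in the closure of $\mathcal M(\mathcal G)$ that is not in the closure of the Gaussian image of any sound circuit of order at most $r$.*

*In particular, the Gaussian images of any finite collection of such circuits miss a common nonempty open subset of $\mathcal M(\mathcal G)$.*

The proof is in Section 3.4. We first show that the rank of a singular limit of a circuit can be raised in steps of at most $r-1$. We then find limits of $\mathcal M(\mathcal G)$ where this is impossible.

### 3.2. Ranks in a circuit

For gate $g$, let $\Lambda_g^\circ$ be the set of arrays $(\lambda_{i|D}(\Sigma))_{i,D}$, and let $\Lambda_g$ be its closure. Arrays in $\Lambda_g$ still consist of unit vectors. Put $\Lambda^\circ=\prod_g\Lambda_g^\circ$ and $\Lambda=\prod_g\Lambda_g$.

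Every variable is a polynomial function of $\lambda\in\Lambda$, and so is the Gram matrix $R(\lambda)$ of the outputs. Since $\Lambda$ is compact, $R(\Lambda)$ is the closure of the Gaussian image.

**Lemma 3.3.** *Let $A$ be a set of variables in a circuit of order at most $r$, and let $\lambda^*\in\Lambda$. There are integers $n_0,\dots,n_N$ such that:*

1. *$n_N$ is the rank of $A$ at $\lambda^*$, and $n_0$ is its maximal rank on $\Lambda^\circ$;*
2. *each $n_j$ is the rank of $A$ at some point of every neighborhood of $\lambda^*$ in $\Lambda$;*
3. *$n_{j-1}\le n_j+r-1$ for $1\le j\le N$.*

**Proof.** Let $n_j(A)$ be the maximal rank of $A$ on
$$Z_j=\{\lambda_1^*\}\times\dots\times\{\lambda_j^*\}\times\Lambda^\circ_{j+1}\times\dots\times\Lambda^\circ_N .$$
Property 1 is immediate. Minors are analytic functions of $(\Sigma_{j+1},\dots,\Sigma_N)$, which ranges over an open convex set. The maximal rank is therefore attained on a dense subset of $Z_j$. As $\lambda^*$ lies in the closure of $Z_j$, property 2 follows.

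Fix $j$. We prove property 3 for all $A$ by induction on the index $\ell$ of the last gate that returns a member of $A$, with $\ell=0$ if there is none. If $\ell<j$, then $n_{j-1}(A)=n_j(A)$. Otherwise write $A=A_0\cup A_1$, where $A_1$ consists of the members returned by gate $\ell$. Let $w_1,\dots,w_s$ be the inputs of that gate.

*Case $\ell=j$.* The vectors in $A_0$ and the $w_l$ are constant on $Z_{j-1}$, and their span contains $A$. At $\lambda^*$, the set $A$ contains $A_0$ and a combination of the $w_l$ with a nonzero coefficient vector. Adding $s-1$ of the $w_l$ recovers the whole span. Hence $n_{j-1}(A)\le n_j(A)+s-1$.

*Case $\ell>j$.* Let $M(\Sigma)$ be the $|A_1|\times s$ matrix expressing $A_1$ in terms of the inputs. Let $\mathcal I$ be the family of sets of columns that are linearly independent for some $\Sigma$. This family is closed under taking subsets. We claim that, for any fixed values of the earlier variables,
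$$\max_\Sigma\operatorname{rank}A=\max_{I\in\mathcal I}\operatorname{rank}(A_0\cup w_I).\tag{3}$$

For $B_0\subseteq A_0$ and $B\subseteq A_1$, expansion of the exterior product gives
$$\bigwedge B_0\wedge\bigwedge B=\sum_{|I|=|B|}\det M_{B,I}(\Sigma)\ \bigwedge B_0\wedge\bigwedge w_I .$$
By (2), the substitution $\Sigma\mapsto\varepsilon\Sigma\varepsilon$ multiplies $\det M_{B,I}$ by $\prod_{l\in I}\varepsilon_l$ and by a product of signs determined by $B$. For fixed $B$, these minors thus transform under distinct characters of $\{\pm1\}^s$. Those that are not identically zero are consequently linearly independent functions of $\Sigma$.

It follows that the left side is nonzero for some $\Sigma$ exactly when some term on the right is not identically zero. Maximizing $|B_0|+|B|$ proves (3).

Gate $\ell$ varies freely in both $Z_{j-1}$ and $Z_j$. So $n_i(A)=\max_{I\in\mathcal I}n_i(A_0\cup w_I)$ for $i=j-1,j$, and the induction hypothesis applies to each $A_0\cup w_I$. □

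Reduction (3) is in the spirit of the description of generic ranks by disjoint paths (Lindström, 1973).

### 3.3. Ranks in the Gaussian model

We view a correlation matrix as the Gram matrix of unit vectors named after the vertices. In a sun, we let the central vectors collapse to one point while the outer vectors record the directions of the sides of the collapsing polygon. The polygon can then only reopen all at once.

**Lemma 3.4.** *Let $\mathcal H$ be the $k$-sun. There is $S^*\in\overline{\mathcal M(\mathcal H)}$ at which $x_1,\dots,x_k$ have rank $1$, and near which their rank in $\overline{\mathcal M(\mathcal H)}$ is always $1$ or $k$.*

**Proof.** Take unit vectors $e_1,\dots,e_k$ with pairwise inner products $-1/(k-1)$. Their sum is zero, and any $k-1$ of them are linearly independent. Let $e_0$ be a unit vector orthogonal to them. Define $S^*$ by $x_i=e_0$ and $y_i=e_i$.

With further orthonormal vectors $\nu_i$, put
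$$x_i=e_0+t(e_1+\dots+e_{i-1}),\qquad y_i=e_i+t\nu_i=\frac{x_{i+1}-x_i}{t}+t\nu_i .$$
For $t>0$ these vectors are linearly independent. Each $y_i$ is a combination of its two neighbors plus independent noise. Their correlation matrix thus lies in $\mathcal M(\mathcal H)$, and it tends to $S^*$ as $t\to0$.

Now consider any matrix in $\mathcal M(\mathcal H)$. Let $\eta_i$ be the residual of $y_i$ after projection on all other vectors. The zeros of the inverse matrix give $y_i-\eta_i\in\operatorname{span}(x_i,x_{i+1})$. Moreover, $\|\eta_i\|^2=\langle\eta_i,y_1+\dots+y_k\rangle$. Hence
$$\operatorname{dist}\bigl(y_i,\operatorname{span}(x_i,x_{i+1})\bigr)\le\|y_1+\dots+y_k\|.\tag{4}$$
By continuity, (4) holds on $\overline{\mathcal M(\mathcal H)}$ wherever $x_i$ and $x_{i+1}$ are not parallel. Its right side vanishes at $S^*$.

Suppose that a sequence in $\overline{\mathcal M(\mathcal H)}$ tends to $S^*$, and that the $x_i$ have rank $q$ along it, where $2\le q\le k-1$. They lie on at least $q$ distinct lines. So there is a set $J$ of $q$ indices $i$ for which $x_i$ and $x_{i+1}$ are not parallel. Pass to a subsequence on which $J$ is constant.

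Consider $x_1$ and the projections of the $y_i$, $i\in J$, on $\operatorname{span}(x_1,\dots,x_k)$. These are $q+1$ vectors in a space of dimension $q$. By (4), their Gram matrix tends to that of $e_0$ and $(e_i)_{i\in J}$, which is nonsingular. This is a contradiction. □

For cycles we use a singular matrix of a kind familiar from the theory of sparse positive semidefinite matrices (Agler et al., 1988).

**Lemma 3.5.** *Let $\mathcal H$ be the cycle $x_1,\dots,x_k$ with $k\ge4$. There is $S^*\in\overline{\mathcal M(\mathcal H)}$ of rank $2$ near which every matrix in $\overline{\mathcal M(\mathcal H)}$ has rank $2$ or $k$.*

**Proof.** Put $S^*_{ij}=\cos((i-j)\pi/k)$. Let $K_0$ be the symmetric matrix with diagonal entries $2\cos(\pi/k)$, entries $-1$ at $(i,i+1)$ for $i<k$, entry $+1$ at $(1,k)$, and zeros on the non-edges. Its eigenvalues are
$$2\cos(\pi/k)-2\cos((2l+1)\pi/k),\qquad 0\le l<k .$$
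Thus $K_0$ is positive semidefinite, with kernel spanned by $(\cos(i\pi/k))_i$ and $(\sin(i\pi/k))_i$. As $t\downarrow0$, the matrix $t(K_0+tI)^{-1}$ tends to the projection $(2/k)S^*$ on this kernel. Hence $S^*\in\overline{\mathcal M(\mathcal H)}$.

Let $S\in\overline{\mathcal M(\mathcal H)}$ be singular and so close to $S^*$ that no two of its vectors are parallel. Approximate $S$ from $\mathcal M(\mathcal H)$. The inverses are unbounded, so after scaling them to norm one we obtain a symmetric limit point $K\ne0$ with $KS=0$. It vanishes on the non-edges.

Row $i$ of $K$ is a linear relation among $x_{i-1},x_i,x_{i+1}$. It is therefore zero or has three nonzero entries. By symmetry of $K$, a nonzero row makes both neighboring rows nonzero, so all rows are nonzero. Then $x_{i+1}\in\operatorname{span}(x_{i-1},x_i)$ for all $i$, and $S$ has rank $2$. □

### 3.4. Proof of the lower bound

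**Proof of Theorem 3.2.** Let $\mathcal H$ be the induced sun or hole, with vertex set $H$, and put $T=\mathcal V\setminus H$. Take $S^*$ from Lemma 3.4 or 3.5 and define $R^*=S^*\oplus I_T$. Since $S\oplus I_T\in\mathcal M(\mathcal G)$ whenever $S\in\mathcal M(\mathcal H)$, we have $R^*\in\overline{\mathcal M(\mathcal G)}$.

For $R$ near $R^*$, let $S(R)$ be the Schur complement $R_{HH}-R_{HT}R_{TT}^{-1}R_{TH}$, scaled to unit diagonal. This map is continuous, and $S(R^*)=S^*$. For $R\in\mathcal M(\mathcal G)$ the Schur complement has inverse $(R^{-1})_{HH}$, so $S(R)\in\mathcal M(\mathcal H)$.

Let $A$ consist of the vectors indexed by $T\cup\{x_1,\dots,x_k\}$. Its rank is $|T|$ plus the rank of $x_1,\dots,x_k$ in $S(R)$. Near $R^*$ in $\overline{\mathcal M(\mathcal G)}$, the rank of $A$ therefore takes only the values $|T|+c$ and $|T|+k$. Here $c=1$ for a sun and $c=2$ for a hole. In both cases $k-c>r-1$.

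Suppose that a sound circuit of order at most $r$ has $R(\lambda^*)=R^*$ for some $\lambda^*\in\Lambda$. Apply Lemma 3.3 to the outputs in $A$. Then $n_N=|T|+c$, and soundness gives $n_0=|T|+k$. By property 3, some $n_j$ lies strictly between these values. By property 2, this rank occurs in $R(\Lambda)\subseteq\overline{\mathcal M(\mathcal G)}$ arbitrarily close to $R^*$, a contradiction.

For finitely many circuits, some neighborhood of $R^*$ avoids all their Gaussian images. Its intersection with $\mathcal M(\mathcal G)$ is the required open set. □

The bound for suns is attained. For the $k$-sun, apply one gate of dimension $k$ to sources to obtain the $x_i$ and the values $u_{i+1|i}$. Pass a new source through two gates (1), first with $u_{i+1|i}$ and then with $x_i$, and call the result $y_i$. In the Gaussian case this gives every regression of $y_i$ on its neighbors with positive residual variance. So the least order of a sound and complete circuit for the $k$-sun is exactly $k$.

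## 4. Circuits that are not complete

Call a pair circuit **proper** if the two inputs of each gate are independent for all Gaussian choices. Vine samplers are proper. If the correlation of gate $g$ is $\sin\theta_g$, then (1) becomes
$$v=\sin\theta_g\,u+\cos\theta_g\,w,\qquad u'=\cos\theta_g\,u-\sin\theta_g\,w.\tag{5}$$
In a proper circuit all variables are unit vectors, and (5) is a rotation of the plane $P_g=\operatorname{span}(u,w)$. This link between partial correlations and rotations is classical (Constantinescu, 1996).

We write $\pi_g$ for the projection on $P_g$. Polynomial identities among the variables extend by analyticity from $|\theta_g|<\pi/2$ to all real angles.

### 4.1. Suns and cycles have no faithful member

**Theorem 4.1.** *Let $\mathcal G$ be a sun or a cycle of length at least four. For every proper pair circuit that is sound for $\mathcal G$, there are distinct vertices $i,j$ and a set $D\subseteq\mathcal V\setminus\{i,j\}$ with $|D|\le1$ such that $X_i$ and $X_j$ are independent given $X_D$ for every choice of copulas.*

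These graphs are 2-connected, so no member of the circuit is faithful. Moreover, the Gaussian images of all such circuits together form a null set in $\mathcal M(\mathcal G)$.

The proof varies one angle at a time, in analogy with the bending of polygons (Kapovich and Millson, 1996).

**Lemma 4.2.** *Fix a gate $g$ of a proper pair circuit. Every variable has at least one of two types. When $\theta_g$ increases by $t$, either it is always unchanged, or it always undergoes the rotation $O_t$ of $P_g$ through $t$, extended by the identity on $P_g^\perp$.*

**Proof.** Earlier variables have the first type, and the results of $g$ have the second. Suppose that a later gate has an input $a$ of the first type and an input $b$ of the second. Then $\langle a,O_tb\rangle=0$ for all $t$, which forces $\|\pi_ga\|\,\|\pi_gb\|=0$. By analyticity, one of the two projections vanishes identically, and that input has both types. The inputs thus always share a type, which the results inherit. □

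If $a$ and $b$ share a type, then $\langle a,b\rangle$ does not depend on $\theta_g$. Otherwise, as a function of $\theta_g$,
$$\langle a,b\rangle=\alpha+\|\pi_ga\|\,\|\pi_gb\|\cos(\theta_g-\varphi).\tag{6}$$

**Lemma 4.3.** *Let $a,b,y,z$ be distinct outputs of a sound proper pair circuit. Suppose that their partial correlations satisfy $\rho_{yz|ab}\equiv0$, $\rho_{yz|a}\not\equiv0$ and $\rho_{yz|b}\not\equiv0$. If $\rho=\langle a,b\rangle$ depends on $\theta_g$, then $a,b\in P_g$.*

**Proof.** Put
$$f_a=\langle y,a\rangle-\rho\langle y,b\rangle,\qquad f_b=\langle y,b\rangle-\rho\langle y,a\rangle,$$
and define $h_a,h_b$ in the same way from $z$. The identity $\rho_{yz|ab}\equiv0$ reads
$$f_bh_b=(1-\rho^2)\bigl(\langle y,z\rangle-\langle y,a\rangle\langle z,a\rangle\bigr),\tag{7}$$
and likewise with $a$ and $b$ interchanged. Hence none of $f_a,f_b,h_a,h_b$ vanishes identically.

The variables $a$ and $b$ have different types, and we may assume that $y$ shares a type with $a$. Put $f=f_b$. Put $h=h_b$ if $z$ shares a type with $a$, and $h=h_a$ otherwise. Both $f$ and $h$ are trigonometric polynomials of degree at most one in $\theta_g$.

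By (7) and the identity $h_a+\rho h_b=(1-\rho^2)\langle z,a\rangle$, the product $fh$ is divisible by $1-\rho^2$. The latter has degree two, so
$$fh=\kappa(1-\rho)(1+\rho),\tag{8}$$
where $\kappa\not\equiv0$ does not depend on $\theta_g$.

We next show that both $f/(1-\rho)$ and $f/(1+\rho)$ depend on $\theta_g$. At $\theta=0$ each variable equals a source, which we call its color. By soundness, the outputs have distinct colors. Let $\sigma(x)=-1$ if $x$ has the color of $b$, and $\sigma(x)=1$ otherwise. Obtain $\hat\theta$ by multiplying the angle of each gate by $\sigma(u)\sigma(w)$, where $u,w$ are its inputs.

Induction using (5) gives $x(\hat\theta)=\sigma(x)\,Qx(\theta)$, where $Q$ reverses the coordinate of the color of $b$. So $\theta\mapsto\hat\theta$ changes the signs of $\rho$ and $f$. If one of the two quotients were independent of $\theta_g$, then so would be the other, and hence so would $\rho$. This contradicts the hypothesis.

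Fix generic values of the other angles, and regard (8) as an identity of Laurent polynomials in $\zeta=e^{\mathrm i\theta_g}$. Then $f$ has two nonzero roots, counted with multiplicity. It is not a constant multiple of $1-\rho$ or of $1+\rho$. Thus $\rho=1$ at one root and $\rho=-1$ at the other.

Since $f$ and $\rho$ are real on the unit circle, the map $\zeta\mapsto1/\bar\zeta$ permutes these roots and preserves the values $\pm1$ of $\rho$. It therefore fixes both roots, and $\rho$ attains both $1$ and $-1$ at real angles. By (6), $\|\pi_ga\|=\|\pi_gb\|=1$. Continuity extends this to all angles. □

**Proof of Theorem 4.1.** By Lemma A.1, it suffices to find $i,j,D$ as in the statement with $\rho_{ij|D}\equiv0$. Suppose there are none. Then Lemma 4.3 applies to every pair $\{a,b\}$ that separates $\mathcal G$.

Take such a pair. Its correlation is zero at $\theta=0$ but not identically zero, so it depends on some $\theta_g$. Hence $a,b\in P_g$. No output is identically orthogonal to $a$, so every output has a nonzero projection on $P_g$ at generic angles. Each output therefore has exactly one type, and by (6) the correlation of outputs of different types depends on $\theta_g$.

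If a second separating pair had different types, it would also lie in $P_g$. This is impossible because the outputs are linearly independent. So $\{a,b\}$ is the only separating pair with different types.

In a sun, the separating pairs $\{x_i,x_{i+1}\}$ form a cycle. In a cycle of length at least five, the separating pairs $\{x_i,x_{i+2}\}$ contain a cycle of length at least three. Choose $\{a,b\}$ on this cycle of pairs. The type changes an even number of times around it, a contradiction.

In the four-cycle, take $\{a,b\}=\{x_1,x_3\}$. Then $x_2$ and $x_4$ share a type, say that of $x_1$. As $\theta_g$ varies, the Gram matrix of $x_1,x_2,x_4$ stays constant and nonsingular, while $x_3=x_1$ at some angle. At that angle the partial covariance of $x_1$ and $x_3$ given $x_2,x_4$ is positive. This contradicts the identity imposed by soundness. □

### 4.2. A model of full dimension beyond strongly chordal graphs

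Let $\mathcal G$ be a split graph. It consists of a clique $\{1,\dots,k\}$ and $p$ pairwise nonadjacent outer vertices with neighborhoods $N_1,\dots,N_p$. Form $\mathcal G[d]$ by replacing each clique vertex with a group of $d$ mutually adjacent copies. Then $\mathcal G$ is an induced subgraph of $\mathcal G[d]$. In particular, $\mathcal G[d]$ is not strongly chordal when $\mathcal G$ is a sun.

We call a function **explicit** if it is a finite composition of conditional distribution functions of the chosen pair copulas and their inverses.

**Theorem 4.4.** *Let $k\ge3$, $p\ge1$ and $d=k(k-1)p$. There is a proper pair circuit for $\mathcal G[d]$, with as many sources as outputs, such that:*

1. *every member is a copula that is Markov to $\mathcal G[d]$, and its density is a product of pair-copula densities with explicit arguments;*
2. *the Gaussian image contains a nonempty open subset of $\mathcal M(\mathcal G[d])$, and hence contains faithful members.*

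We use two subcircuits. A **frame** is a list of independent uniform variables. In the Gaussian case it is an orthonormal list.

*Coupling.* Let $(U,W)$ be a frame. Pass the first entry of $W$ through one gate with each entry of $U$, each time replacing $(u,w)$ by $(u',v)$. Repeat this with each remaining entry of $W$. The result is a frame $(U',V)$.

From $(U,V)$ one recovers $W$ and $U'$ explicitly, one pass at a time. The map $V\mapsto W$ is triangular. So the conditional density of $V$ given $U$ is the product of the densities $c(u,v)$ of the gates.

In the Gaussian case, one pass produces any unit combination of the current $U$ and the new entry of $W$ whose coefficient on that entry is positive. Thus coupling can produce any orthonormal list $V$ for which $(U,V)$ is linearly independent. The list $W$ then consists of the Gram–Schmidt vectors of $V$ after $U$.

*Mixing.* Apply to a frame of length $d$ a fixed sequence of gates, each replacing two entries. Use the resulting frame as the sources of a complete vine. The original frame is an explicit function of the result, with Jacobian equal to the vine density.

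We choose the sequence so that Gaussian gates can realize every element of $SO(d)$. For this, take a fixed Givens factorization and split each rotation into three, so that all angles lie in $(-\pi/2,\pi/2)$. The vine then applies the Cholesky factor of an arbitrary correlation matrix. Mixing can therefore produce any basis of unit vectors with the same span and orientation as the frame.

**Proof of Theorem 4.4.** Put $q=(k-1)p$, so that $d=kq$. The circuit has four steps.

**Step 1.** For each $i<j$, take lists $T_{ij}$ and $W_{ij}$ of $p$ new sources each. Couple them to obtain $(T'_{ij},T_{ji})$. The list $B_i=(T_{ij})_{j\ne i}$ is a frame of length $q$.

**Step 2.** For $i=1,\dots,k$, let $U_i$ consist of:

- $W_{ij}$ for $j>i$, and $T'_{ji}$ for $j<i$;
- $T_{jl}$ and $W_{jl}$ for $j<l$ with $i\notin\{j,l\}$;
- the sources introduced in this step for smaller $i$.

Then $(B_i,U_i)$ is a frame, in explicit bijection with all sources used so far. Couple $U_i$ with $d-q$ new sources, and call the generated list $V_i$. The list $(B_i,V_i)$ is a frame.

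**Step 3.** Mix $(B_i,V_i)$ to obtain the outputs of group $i$.

**Step 4.** For each outer vertex $l$, let $F_l$ consist of $(T'_{ij},T_{ji})$ for $i<j$ in $N_l$, together with $T_{ij}$ for $i\in N_l$ and $j\notin N_l$. This is a frame and an explicit function of $(B_i)_{i\in N_l}$. Couple it with one new source to obtain the output $Y_l$.

*Property 1.* Every gate acts on two entries of a frame, so the circuit is proper and all outputs are uniform. The number of sources is $kq+k(d-q)+p=kd+p$, the number of outputs.

Undoing the mixing recovers each $(B_i,V_i)$ from group $i$. Undoing the couplings in order then recovers all other variables. By the chain rule, the joint density is the product of the $k$ vine densities and the densities of all coupling gates. Given the clique, the $Y_l$ are independent, and the law of $Y_l$ depends only on the groups in $N_l$. The density thus factorizes over cliques, which gives the Markov property.

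*Property 2.* Represent $R\in\mathcal M(\mathcal G[d])$ by linearly independent unit vectors. Let $E_i$ be the span of group $i$. The outer vectors have the form
$$y_l=\sum_{i\in N_l}a_{il}+\eta_l,\qquad a_{il}\in E_i,$$
where the $\eta_l$ are nonzero and orthogonal to each other and to all $E_i$.

Say that $R$ **has a core** if there are orthonormal lists $T_{ij}\subset E_i$ of length $p$, for $j\ne i$, such that:

- $T_{ij}\perp T_{i'j'}$ whenever $\{i,j\}\ne\{i',j'\}$;
- each $a_{il}$ lies in the span of $B_i=(T_{ij})_{j\ne i}$.

Every such $R$ belongs to the Gaussian image. Step 1 produces the $T_{ij}$. Step 2 produces an orthonormal basis $V_i$ of $E_i\cap B_i^\perp$, whose orientation we may choose. Step 3 then produces the given basis of $E_i$. In Step 4, $F_l$ is an orthonormal basis of the span of $(B_i)_{i\in N_l}$, so coupling produces $y_l$. At each stage the new sources are orthogonal to the earlier ones.

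It remains to find an open set of matrices that have a core. Take $kq$ orthonormal vectors $b_{i\alpha}$, with $i\le k$ and $\alpha\le q$. Let group $i$ consist of $b_{i1},\dots,b_{iq}$ and one vector $(b_{j\alpha}+\nu)/\sqrt2$ for each $j\ne i$ and each $\alpha$. Here $\nu$ denotes a new orthogonal unit vector at each occurrence. Let $y_l$ be the normalization of $\sum_{i\in N_l}b_{il}+\nu$. This defines $R^\circ\in\mathcal M(\mathcal G[d])$ with the following feature:

$(*)$ *A vector in $E_i$ can have any prescribed inner products with the $kq$ vectors $b_{j\alpha}$.*

Let $R\in\mathcal M(\mathcal G[d])$ be near $R^\circ$. For $i\notin N_l$, define $a_{il}$ to be the $l$th vector of group $i$. Apply Gram–Schmidt to $a_{i1},\dots,a_{ip}$ to obtain an orthonormal list $A_i$. Its coordinates in group $i$ depend smoothly on $R$, and $A_i=(b_{i1},\dots,b_{ip})$ at $R^\circ$.

We now specify the Gram matrix of the desired core. In an auxiliary space, take orthonormal lists $\hat T_{ij}$ with
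$$\hat T_{ij}^{\top}\hat T_{ji}=(k-1)A_i^{\top}A_j,$$
and with lists for different unordered pairs orthogonal. They exist because the right side is small. Fix an orthogonal matrix $\Omega$ of size $k-1$ whose first column has all entries $(k-1)^{-1/2}$. Put
$$\hat B_i=(\hat T_{ij})_{j\ne i}\,(\Omega\otimes I_p),$$
and let $\Gamma(R)$ be the Gram matrix of $(\hat B_1,\dots,\hat B_k)$. It is smooth in $R$, and $\Gamma(R^\circ)=I$. The first $p$ vectors of $\hat B_i$ form the list $(k-1)^{-1/2}\sum_j\hat T_{ij}$. Taken over all $i$, these have the same Gram matrix as $(A_1,\dots,A_k)$.

We seek $q-p$ further vectors in each $E_i$ that extend the lists $A_i$ to a system with Gram matrix $\Gamma(R)$. The unknowns are their coordinates in the groups. There is one equation for each entry of the symmetric matrix that involves an unknown vector.

At $R^\circ$, the vectors $b_{i\alpha}$ with $\alpha>p$ form a solution. The derivative of the entry $\langle b,b'\rangle$ is $\langle\delta b,b'\rangle+\langle b,\delta b'\rangle$. By $(*)$, the numbers $\langle\delta b,b'\rangle$ can be prescribed freely for each unknown $b$. The derivative of the system is therefore surjective, and the implicit function theorem gives a solution for all $R$ near $R^\circ$. Multiplying each extended list by $\Omega^\top\otimes I_p$ yields a core. □

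For example, the 3-sun gives a graph on 57 vertices. It has no m-vine, yet it has a pair-copula model of full Gaussian dimension. By Theorem 3.2, the same model also misses an open set of Gaussian copulas that are Markov to the graph.

## 5. Conclusion

Among pair circuits that are sound and complete, the m-vines of Zhu and Kurowicka already reach every possible graph. Extra gates, different wiring and latent variables add none, and gates of bounded dimension cannot reach all chordal graphs. If only full dimension is required, there are explicit models for graphs containing any prescribed sun.

The results have the following limitations.

- Every gate has its own copula, which does not vary with other variables. We do not treat tied parameters or the use of non-Gaussian gates to reproduce Gaussian copulas.
- In Theorem 3.2 the omitted open set may depend on the circuits. For a general graph, we do not know whether infinitely many sound pair circuits can cover $\mathcal M(\mathcal G)$. Theorem 4.1 excludes this for proper circuits on suns and holes.
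- Theorem 4.4 concerns split graphs, and we have not optimized $d$. We do not know whether a graph with a hole can have a sound pair circuit of full dimension.

## Appendix A

The following lemma transfers the independence found in Section 4.1 to arbitrary copulas. Write $\langle a,b\rangle_D=\langle a,b\rangle$ if $D=\emptyset$, and $\langle a,b\rangle_D=\langle a,b\rangle-\langle a,x\rangle\langle b,x\rangle$ if $D=\{x\}$.

**Lemma A.1.** *In a proper pair circuit, every variable is uniform for every choice of copulas. Moreover, let $A_1,\dots,A_s$ and $D$ be sets of variables with $|D|\le1$. Suppose that $\langle a,b\rangle_D\equiv0$ whenever $a\in A_i$, $b\in A_j$ and $i\ne j$. Then $A_1,\dots,A_s$ are mutually independent given $D$ for every choice of copulas.*

**Proof.** We use induction on the number of gates. Without gates, a source lying in two of the sets must belong to $D$, and the claim follows.

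Let the last gate send $(u,w)$ to $(u',v)$, with angle $\theta$, plane $P$ and projection $\pi$. Call all variables other than $u',v$ old, and write $A_i^\circ$ for the old part of $A_i$. By induction, $u,w$ are independent and uniform, and hence so are $u',v$.

*Case 1: $D$ contains neither $v$ nor $u'$.* As $\theta$ varies, each of $v,u'$ runs through the unit circle of $P$. Neither can lie in two sets, since it would then always lie in the span of $D$. Also, an old variable that is identically $D$-orthogonal to one of them is $D$-orthogonal to both $u$ and $w$.

If at most one set meets $\{v,u'\}$, replace these variables in that set by $u,w$ and apply induction.

Otherwise, say $v\in A_1$ and $u'\in A_2$. If $D=\{x\}$, then $\langle v,x\rangle\langle u',x\rangle\equiv0$, which gives $\pi x=0$. By induction, $\{u,w\}$ is independent of $D$, and the sets $\{u,w\},A_1^\circ,\dots,A_s^\circ$ are mutually independent given $D$. So, given $D$, the variables $v,u'$ are independent of each other and of the old parts. The claim follows.

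*Case 2: $D=\{v\}$.* The case $D=\{u'\}$ is symmetric. Delete $v$ from the sets. For old $a,b$ in different sets, we have $\langle a,b\rangle=\langle a,v\rangle\langle b,v\rangle$ for all $\theta$. The second harmonic of the right side has amplitude $\|\pi a\|\|\pi b\|/2$. Hence one projection vanishes identically, and $\langle a,b\rangle\equiv0$.

The variable $u'$ lies in at most one set. If it lies in one, every old variable $b$ in another set has $\pi b\equiv0$. Thus at most one set, say $A_1$, contains $u'$ or an old variable with nonzero projection. By induction, $A_1^\circ\cup\{u,w\},A_2,\dots,A_s$ are mutually independent. Both $v$ and $u'$ are functions of the first set, so conditioning on $v$ preserves the required independence. □
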